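# Relative-Error Weighted Low-Rank Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted low-rank approximation, the problem of minimizing $\|W\circ(A-L)\|_F^2$ over matrices $L$ of rank at most $k$. When the weight matrix $W$ has rank $r$, the known $(1+\epsilon)$-approximation takes time $n^{O(k^2r/\epsilon)}$. Musco, Musco and Woodruff (2021) asked for polynomial-time algorithms that are allowed to return a larger rank. We give a deterministic polynomial-time algorithm that returns a matrix of rank $O(k/\epsilon)^r$ whose cost is at most $1+\epsilon$ times the optimal rank-$k$ cost. The rank does not depend on the dimensions or on the range of the weights. Weights may be zero, there is no additive error, and nothing is assumed about $A$. The main tool is a reweighting algorithm for least-squares fitting by rational functions, which competes with the global optimum at the price of a higher degree. We also apply it to multi-task regression and to rational regression.

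## 1 Introduction

For a data matrix $A\in\mathbb R^{m\times n}$, a weight matrix $W\in\mathbb R^{m\times n}$ and an integer $k\ge1$, the *weighted low-rank approximation* problem is

$$\mathrm{OPT}=\inf_{\mathrm{rank}(L)\le k}\mathrm{cost}(L),\qquad \mathrm{cost}(L)=\sum_{i,j}W_{ij}^2(A_{ij}-L_{ij})^2. \tag{1}$$

This is maximum likelihood estimation of a low-rank matrix under Gaussian noise whose variance differs between entries, with zero weights marking missing data (Srebro & Jaakkola, 2003). Unlike its unweighted version, it is NP-hard already for $k=1$, and the infimum need not be attained (Gillis & Glineur, 2011).

We consider *bicriteria* algorithms, which may return a rank larger than $k$ but are compared with the best solution of rank $k$. We prove two results.

1. If $W$ has rank $r$, a matrix $L$ with
$$\mathrm{rank}(L)\le O(k/\epsilon)^r\qquad\text{and}\qquad \mathrm{cost}(L)\le(1+\epsilon)\,\mathrm{OPT}$$
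can be computed deterministically. The running time is polynomial in the input length, with an exponent that does not depend on $k$, $r$ or $\epsilon$.
2. Least-squares fitting by rational functions has a similar guarantee. In one variable, degree $O(k/\epsilon)$ is enough to come within a factor $1+\epsilon$ of the best fit of degree $k$ in polynomial time, up to an exponentially small additive error. The first result follows from a multivariate form of the second.

**The rank of the weights.** This parameter was introduced by Razenshteyn, Song and Woodruff (2016). For square matrices they find a $(1+\epsilon)$-approximation of rank $k$ in time $n^{O(k^2r/\epsilon)}$. They also show, under a variant of the Exponential Time Hypothesis, that time $2^{\Omega(r)}$ is necessary if the rank may not grow.

The known polynomial-time algorithms give up either the relative error or the low rank. Musco et al. (2021) treat binary weights with additive error $\epsilon\|A\|_F^2$. Bhaskara, Ruwanpathirana and Wijewardena (2021) obtain additive error for general weights, with a rank that grows with the norm of the optimal solution. Woodruff and Yasuda (2024) obtain relative error by dividing a rank-$rk$ approximation of $W\circ A$ entrywise by $W$. This settles the case of binary $W$, but in general the quotient can have full rank even for $r=2$: the entrywise inverse of $W_{ij}=\alpha_i-\beta_j$ is a Cauchy matrix.

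Musco et al. (2021, Section 7) ask for polynomial-time bicriteria algorithms for non-binary weights of low complexity, with rank as one of the suggested measures. They also ask for relative error, which requires an exact fit whenever $\mathrm{OPT}=0$. Our first result achieves both for weights of low rank. The output rank is polynomial in $k/\epsilon$ for every fixed $r$. It is exponential in $r$, and we do not know whether this is necessary.

**Fitting an unknown denominator.** Once the row space of $L$ is fixed, each row solves a weighted regression. By Cramer's rule the row is a rational function of the $r$ numbers that describe its weights, an observation that also underlies the algorithm of Razenshteyn et al. (2016). If the denominator $\Delta^*$ were known, linear least squares would find the numerator.

The classical heuristic for an unknown denominator is to multiply through by it (Levy, 1959) and to reweight by the previous estimate (Sanathanan & Koerner, 1963). We change this heuristic in two ways. We search among denominators of a higher degree $d$, and we combine the fits for a whole basis of denominators instead of selecting one. As with error locators in the decoder of Welch and Berlekamp (1986), every multiple of $\Delta^*$ is also a good denominator. For large $d$ these multiples account for a $1-\epsilon$ fraction of the dimension of the search space. We turn this dimension count into an approximation ratio with a log-determinant potential, a device familiar from online learning (Hazan, Agarwal & Kale, 2007).

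**Roadmap.** Section 2 states the two algorithms and their guarantees. Section 3 gives applications to other learning problems. All proofs are in the Appendix.

## 2 Algorithms & Theoretical Guarantees

Section 2.1 treats rational least squares, and Section 2.2 reduces problem (1) to it. All inputs are rational numbers, and running times count bit operations.

Let $\mathcal H_a$ be the space of real homogeneous polynomials of degree $a$ in $r$ variables. Its dimension is $h_a=\binom{a+r-1}{r-1}$. We give it the *Bombieri inner product*, in which the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!/a!$. For vectors, $\|\cdot\|$ is the Euclidean norm. The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\dots$, padded with zeros.

### 2.1 Rational least squares

An instance consists of nonzero points $x_i\in\mathbb Q^r$, targets $b_i\in\mathbb Q^n$ and matrices $E_i\in\mathbb Q^{n\times p}$ for $i\in[m]$, together with two degrees $s,s'\ge0$. Call a pair $(N,\Delta)$ of a polynomial vector and a polynomial *admissible* if $\Delta(x_i)\ne0$ for all $i$. Define

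$$\mathrm{err}(N,\Delta)=\sum_{i=1}^m\Big\|b_i-\frac{E_iN(x_i)}{\Delta(x_i)}\Big\|^2,\qquad \mathrm{ERR}=\inf_{\substack{(N,\Delta)\in\mathcal H_{s'}^p\times\mathcal H_s\\ \text{admissible}}}\mathrm{err}(N,\Delta). \tag{2}$$

Rescaling $x_i$ can be compensated by rescaling $E_i$, so Algorithm 1 assumes $\frac12\le\|x_i\|\le1$.

The algorithm takes a number $t\ge0$ of extra degrees and sets $d=s+t$. It maintains positive weights $q\in\mathbb R^m$. For $\delta\in\mathcal H_d$ let

$$Q_q(\delta)=\|\delta\|^2+\min_{\nu\in\mathcal H_{s'+t}^p}\ \sum_{i=1}^m q_i\,\|\delta(x_i)b_i-E_i\nu(x_i)\|^2, \tag{3}$$

and let $\nu_\delta$ be the minimizer of least norm. The inner problem is linear least squares, so $\nu_\delta$ is linear in $\delta$ and $Q_q$ is a positive definite quadratic form.

> **Algorithm 1** Rational Fit $(t,\epsilon,\gamma)$
>
> 1. Set $\theta\leftarrow\epsilon/8$ and $q\leftarrow(1,\dots,1)$.
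> 2. Repeat $T$ times, where $T$ is the polynomial bound in (7):
>    - (a) Let $\delta_1,\dots,\delta_{h_d}$ be a basis of $\mathcal H_d$ that is orthonormal for $Q_q$.
>    - (b) Set $\Delta_q\leftarrow\sum_j\delta_j^2$ and $N_q\leftarrow\sum_j\delta_j\,\nu_{\delta_j}$.
>    - (c) Set $\eta\leftarrow\theta\cdot\min_i q_i\Delta_q(x_i)$.
>    - (d) For each $i$, let $u_i$ be $\eta/\Delta_q(x_i)$ truncated to its leading $\lceil\log_2(1/\theta)\rceil+1$ binary digits.
>    - (e) Set $q\leftarrow q+u$.
> 3. Return the pair $(N_q,\Delta_q)$ of smallest error among those computed.

**Theorem 2.1** (Guarantee for Algorithm 1). *Let $t\ge0$ be an integer and let $\epsilon,\gamma\in(0,1]$. Algorithm 1 returns $N\in\mathcal H^p_{s+s'+2t}$ and $\Delta\in\mathcal H_{2s+2t}$ such that $\Delta>0$ on $\mathbb R^r\setminus\{0\}$ and*

$$\mathrm{err}(N,\Delta)\le(1+\epsilon)\,\frac{h_{s+t}}{h_t}\,(\mathrm{ERR}+\gamma).$$

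*With $a=2\max\{s,s'\}+2t$, its running time is polynomial in the input length, $a$, $h_a$, $1/\epsilon$ and $\log(1/\gamma)$.*

We prove this in Appendix A.2. The approximation ratio tends to one as $t$ grows, because

$$\frac{h_{s+t}}{h_t}=\prod_{j=1}^s\Big(1+\frac{r-1}{t+j}\Big)\le\exp\Big(\frac{s(r-1)}{t+1}\Big). \tag{4}$$

### 2.2 Weighted low-rank approximation

Discard the zero rows of $W$, and use Gaussian elimination to write $W_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in\mathbb Q^r$. Let
$$D(x)=\mathrm{diag}(\langle x,y_1\rangle,\dots,\langle x,y_n\rangle).$$
Write $b_i$ and $\ell_i$ for the $i$-th rows of $B=W\circ A$ and $L$, viewed as column vectors. Then

$$\mathrm{cost}(L)=\sum_i\|b_i-D(x_i)\ell_i\|^2.$$

Algorithm 2 summarizes row $i$ by a short feature vector $f_i\in\mathbb Q^\mu$. It then looks for rows of the form

$$\ell_i=\frac{N(x_i)f_i}{\Delta(x_i)}, \tag{5}$$

where $N$ is an $n\times\mu$ matrix of polynomials. Steps 4 and 5 remove the additive error of Theorem 2.1. They either find an exact fit or certify a positive lower bound on $\mathrm{ERR}$.

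> **Algorithm 2** Weighted Approximation $(k,t,\epsilon)$
>
> 1. Set $\mu\leftarrow rk+\lceil2rk/\epsilon\rceil$. If $r=1$, set $t\leftarrow0$. If $\mu h_{4k+2t-1}\ge\min\{m,n\}$, return $A$.
> 2. Compute $F\in\mathbb Q^{m\times\mu}$ and $Y\in\mathbb Q^{n\times\mu}$ with $\|B-FY^\top\|_2^2\le2\sigma_{\mu+1}(B)^2$. Let $f_i$ be the rows of $F$.
> 3. Form the instance of (2) with $s=2k$, $s'=2k-1$, $p=n\mu$ and $E_iN(x_i)=D(x_i)N(x_i)f_i$.
> 4. Set $I\leftarrow[m]$. While possible, do the following:
>    - (a) Find $(N,\Delta)\in\mathcal H_{s'}^p\times\mathcal H_s$ such that $\Delta(x_i)b_i=E_iN(x_i)$ for all $i\in I$, and $\Delta(x_i)\ne0$ for some $i\in I$.
>    - (b) For every $i\in I$ with $\Delta(x_i)\ne0$, define $\ell_i$ by (5) and remove $i$ from $I$.
> 5. If $I=\emptyset$, return $L$. Otherwise compute $\gamma_0$ with $0<\gamma_0\le\mathrm{ERR}$ by Lemma A.7.
> 6. Run Algorithm 1 on the whole instance with $\gamma=\min\{1,\epsilon\gamma_0\}$. Redefine all rows by (5) and return $L$.

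**Theorem 2.2** (Guarantee for Algorithm 2). *Let $W$ have rank $r\ge1$, let $\epsilon\in(0,1]$, and let $t\ge0$ be an integer. Algorithm 2 runs in time polynomial in the input length and returns $L$ with*

$$\mathrm{rank}(L)\le\mu\,h_{4k+2t-1},\qquad \mathrm{cost}(L)\le(1+\epsilon)^3\,\frac{h_{2k+t}}{h_t}\,\mathrm{OPT}.$$

*In particular, for an absolute constant $C$, a matrix of rank at most $(Ck/\epsilon)^r$ and cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in deterministic polynomial time.*

We prove this in Appendix A.3. At the other end of the trade-off, $t=0$ and $\epsilon=1$ give rank at most $3kr^{4k}$ and ratio at most $8r^{2k}$. Both are polynomial in $r$ for fixed $k$.

The entries of $W$ may have any signs, and the cost does not depend on them. For example, the weights $|\alpha_i-\beta_j|$ are covered with $r=2$.

## 3 Machine Learning Applications

### 3.1 Multi-task regression

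The proof of Theorem 2.2 does not use that $D(x)$ is diagonal, and it extends to polynomial dependence on $x$. Suppose that task $i$ has responses $b_i$ and design matrix $M(x_i)$, and that the regression vectors $\ell_i$ should lie in a common subspace.

**Corollary 3.1.** *Let $M(x)$ be a given matrix with $n$ columns and entries in $\mathcal H_e$, where $e\ge1$. Let $x_1,\dots,x_m\in\mathbb Q^r$ be nonzero, and let $\omega=\dim\mathrm{span}\{M(x_i)\}\ge1$. In time polynomial in $e$ and the input length, one can find $L$ of rank at most $O(\omega k/\epsilon)\cdot O(ek/\epsilon)^{r-1}$ for which $\sum_i\|b_i-M(x_i)\ell_i\|^2$ is at most $1+\epsilon$ times its infimum over rank $k$.*

The proof is in Appendix A.4. The corollary also improves Theorem 2.2 when the weights depend on few covariates. Suppose $W_{ij}=w_j(z_i)$ for given scalars $z_i$ and polynomials $w_j$ of degree at most $e$. Taking $x_i=(1,z_i)$ gives rank $O(ek/\epsilon)^2$, although $W$ may have rank $e+1$.

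### 3.2 Rational regression

**Corollary 3.2.** *Given pairs $(z_i,b_i)\in\mathbb Q^2$, one can find a rational function $f$ of degree $O(k/\epsilon)$, with no real poles, such that*

$$\sum_i(b_i-f(z_i))^2\le(1+\epsilon)\inf_g\sum_i(b_i-g(z_i))^2+\gamma.$$

*The infimum is over rational functions of degree at most $k$ with no pole at any $z_i$. The running time is polynomial in the input length, $k$, $1/\epsilon$ and $\log(1/\gamma)$.*

This is Theorem 2.1 with $x_i=(1,z_i)$, $E_i=1$, $s=s'=k$ and $t=\lceil k/\epsilon\rceil$, after rescaling $\epsilon$ and $\gamma$ by constants. Here $h_{s+t}/h_t=1+k/(t+1)$.

## 4 Conclusions

Weighted low-rank approximation can be solved to relative error in polynomial time, with an output rank that depends only on $k$, $\epsilon$ and the rank of the weights. The algorithm uses one singular value decomposition and a sequence of linear least-squares problems.

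It remains open whether rank $\mathrm{poly}(k,r,1/\epsilon)$ is achievable, and whether the rank can be made linear in $k$ for fixed $r$. We have not tried to optimize the polynomial in the running time.

## A Appendix

### A.1 Preliminaries and Notation

Logarithms are natural. We identify a quadratic form on $\mathcal H_a$ with its matrix in an orthonormal basis. For $P\succ0$ we use the standard facts

$$v^\top P^{-1}v=\max_{g\ne0}\frac{\langle v,g\rangle^2}{g^\top Pg},\qquad \log\det\Big(P+\sum_iv_iv_i^\top\Big)\le\log\det P+\sum_iv_i^\top P^{-1}v_i. \tag{6}$$

By the multinomial theorem, the functional $g\mapsto g(x)$ on $\mathcal H_a$ has norm $\|x\|^a$.

For $a\ge1$ and $l\in[r]$, let $J_l:\mathcal H_{a-1}\to\mathcal H_a$ be multiplication by the $l$-th variable. The next lemma is the polynomial form of the partial trace identities for the symmetric subspace (see Harrow, 2013).

**Lemma A.1.** *We have $\sum_lJ_lJ_l^*=I$ and $\sum_lJ_l^*J_l=(h_a/h_{a-1})I$. In particular, each $J_l$ is a contraction.*

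*Proof.* Comparing inner products of monomials shows that $J_l^*=\partial_l/a$. The first identity is then Euler's formula. For $g\in\mathcal H_{a-1}$, the product rule and Euler's formula give $\sum_l\partial_l(J_lg)=(r+a-1)g$. Finally, $h_a/h_{a-1}=(r+a-1)/a$. ∎

For weights $q\ge0$, define the form $G_a(q)$ on $\mathcal H_a$ by

$$G_a(q)(g)=\|g\|^2+\sum_iq_i\,g(x_i)^2.$$

**Lemma A.2** (Comparison of degrees). *If $\|x_i\|\le1$ for all $i$ and $t\le d$, then*

$$\frac{\log\det G_d(q)}{h_d}\le\frac{\log\det G_t(q)}{h_t}.$$

*Proof.* It suffices to compare the degrees $a$ and $a-1$. Let $c=h_{a-1}/h_a\le1$, let $G=G_a(q)$, and let $G'=c\sum_lJ_l^*GJ_l$. By Lemma A.1,

$$G'(g)=\|g\|^2+c\sum_iq_i\|x_i\|^2g(x_i)^2,$$

so $G'\preceq G_{a-1}(q)$.

Let $(v_j)$ be an orthonormal eigenbasis of $G'$. Let $(w_{j'})$ be one of $G$, with eigenvalues $\lambda_{j'}$. The $j$-th eigenvalue of $G'$ equals $\sum_{j'}\pi_{jj'}\lambda_{j'}$, where
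$$\pi_{jj'}=c\sum_l\langle J_lv_j,w_{j'}\rangle^2.$$
Lemma A.1 gives $\sum_{j'}\pi_{jj'}=1$ and $\sum_j\pi_{jj'}=c$. By concavity of the logarithm,

$$\log\det G_{a-1}(q)\ge\log\det G'\ge\sum_{j,j'}\pi_{jj'}\log\lambda_{j'}=c\log\det G.\qquad ∎$$

### A.2 Proof of Theorem 2.1 (rational least squares)

In this subsection, "polynomial" refers to the parameters listed in Theorem 2.1. The infimum in (2) need not be attained, so we begin by fixing a comparison solution of bounded size.

**Lemma A.3** (Comparison solution). *There is a number $\beta\ge\max\{2,\max_i\|b_i\|^2\}$, computable in polynomial time, with the following property. There are an admissible pair $(N^*,\Delta^*)\in\mathcal H_{s'}^p\times\mathcal H_s$ and numbers $c_i>0$ such that:*

1. *$\|b_i-E_iN^*(x_i)/\Delta^*(x_i)\|^2\le c_i$ for all $i$, and $\sum_ic_i\le\mathrm{ERR}+\gamma$;*
2. *$\|\Delta^*g\|\le\|g\|$ for all $g\in\mathcal H_t$;*
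3. *the numbers $w_i=c_i\Delta^*(x_i)^2$ lie in $[1/\beta,\beta]$.*

*Proof.* Taking $N=0$ shows that $\mathrm{ERR}\le\sum_i\|b_i\|^2$. Choose an admissible pair $(N^\circ,\Delta^\circ)$ of error at most $\mathrm{ERR}+\gamma/2$. Its fitted values $\phi_i^\circ=E_iN^\circ(x_i)/\Delta^\circ(x_i)$ have norm at most $2^{\mathrm{poly}}$.

Round their entries to multiples of a number $\tau=2^{-\mathrm{poly}}$, obtaining vectors $\phi_i$. Let $\chi_i$ be the sign of $\Delta^\circ(x_i)$. Consider the following linear inequalities in the coefficients of $(N,\Delta)$:

$$\chi_i\Delta(x_i)\ge1,\qquad\|E_iN(x_i)-\Delta(x_i)\phi_i\|_\infty\le\tau\chi_i\Delta(x_i)\qquad(i\in[m]).$$

A large multiple of $(N^\circ,\Delta^\circ)$ satisfies them. A feasible rational system of linear inequalities has a solution whose bit length is bounded by a fixed polynomial in that of the system (Schrijver, 1986, Chapter 10). Take such a solution and divide it by the sum of the absolute values of the coefficients of $\Delta$. Call the result $(N^*,\Delta^*)$.

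Multiplication by a monomial is a contraction by Lemma A.1, so item 2 holds. We also have $2^{-\mathrm{poly}}\le|\Delta^*(x_i)|\le1$.

The new fitted values are within $2\tau$ of $\phi_i^\circ$ in every entry. Therefore
$$\sqrt{\mathrm{err}(N^*,\Delta^*)}\le\sqrt{\mathrm{ERR}+\gamma/2}+2\tau\sqrt{mn},$$
and a small enough $\tau=2^{-\mathrm{poly}}$ makes the error at most $\mathrm{ERR}+3\gamma/4$. Let $c_i$ be the $i$-th term of this error plus $\gamma/(4m)$. Then item 1 holds, and item 3 holds with $\beta=2^{\mathrm{poly}}$ for a fixed polynomial. ∎

Now fix one iteration of Algorithm 1 and write $q'=q+u$. Steps (c) and (d) ensure that

$$\frac{\eta}{(1+\theta)\Delta_q(x_i)}\le u_i\le\frac{\eta}{\Delta_q(x_i)}\le\theta q_i.$$

Since the basis $(\delta_j)$ is orthonormal for $Q_q$, we also have
$$\Delta_q(x)=\max_{\delta\ne0}\frac{\delta(x)^2}{Q_q(\delta)},$$
which is positive for $x\neq0$.

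The next two lemmas bound the growth of one determinant from below by the current error, and the growth of another from above by the optimal error.

**Lemma A.4** (Lower bound on growth).

$$\log\det Q_{q'}-\log\det Q_q\ge\frac{\eta\cdot\mathrm{err}(N_q,\Delta_q)}{(1+\theta)(1+2\theta)}.$$

*Proof.* Let $z_i(\delta)=\delta(x_i)b_i-E_i\nu_\delta(x_i)$, which is linear in $\delta$. Define the form $U(\delta)=\sum_iu_i\|z_i(\delta)\|^2$. Since $u_i\le\theta q_i$, we have $0\preceq U\preceq\theta Q_q$.

We first show that $Q_{q'}\succeq Q_q+U/(1+\theta)$. Fix $\delta$ and write $z_i=z_i(\delta)$. Let $z_i'=\delta(x_i)b_i-E_i\nu(x_i)$ for an arbitrary $\nu$. The normal equations of (3) give $\sum_iq_i\langle z_i,z_i'\rangle=\sum_iq_i\|z_i\|^2$. Expanding $\|q_i'z_i'-q_iz_i\|^2\ge0$ then yields

$$\sum_iq_i'\|z_i'\|^2\ \ge\ \sum_i\Big(2q_i\langle z_i,z_i'\rangle-\frac{q_i^2}{q_i'}\|z_i\|^2\Big)=\sum_i\Big(q_i+\frac{q_i}{q_i'}u_i\Big)\|z_i\|^2.$$

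As $q_i/q_i'\ge1/(1+\theta)$, minimizing over $\nu$ proves the claim.

In the basis $(\delta_j)$, the form $Q_q$ is the identity and $U$ has eigenvalues in $[0,\theta]$. For $y\in[0,\theta]$ we have
$$\log\Big(1+\frac y{1+\theta}\Big)\ge\frac y{1+\theta+y}\ge\frac y{1+2\theta}.$$
Hence

$$\log\det Q_{q'}-\log\det Q_q\ge\frac{\sum_jU(\delta_j)}{1+2\theta}\ge\frac{\eta}{(1+\theta)(1+2\theta)}\sum_i\frac{\sum_j\|z_i(\delta_j)\|^2}{\Delta_q(x_i)}.$$

The last sum is at least $\mathrm{err}(N_q,\Delta_q)$, because the Cauchy–Schwarz inequality gives

$$\Big\|b_i-\frac{E_iN_q(x_i)}{\Delta_q(x_i)}\Big\|^2=\frac{\big\|\sum_j\delta_j(x_i)z_i(\delta_j)\big\|^2}{\Delta_q(x_i)^2}\le\frac{\sum_j\|z_i(\delta_j)\|^2}{\Delta_q(x_i)}.\qquad ∎$$

**Lemma A.5** (Upper bound on growth). *Let $P_q=G_t(w_1q_1,\dots,w_mq_m)$, with $w$ as in Lemma A.3. Then*

$$\log\det P_{q'}-\log\det P_q\le\eta\,(\mathrm{ERR}+\gamma).$$

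*Proof.* For $g\in\mathcal H_t$, substitute $\delta=\Delta^*g$ and $\nu=N^*g$ in (3). Items 1 and 2 of Lemma A.3 give

$$Q_q(\Delta^*g)\le\|g\|^2+\sum_iq_ic_i\Delta^*(x_i)^2g(x_i)^2=P_q(g).$$

Restricting the maximum that defines $\Delta_q$ to multiples of $\Delta^*$, we obtain

$$\Delta_q(x_i)\ge\Delta^*(x_i)^2\max_{g\ne0}\frac{g(x_i)^2}{P_q(g)}.$$

By (6),

$$\log\det P_{q'}-\log\det P_q\le\sum_iu_ic_i\Delta^*(x_i)^2\max_{g\ne0}\frac{g(x_i)^2}{P_q(g)}\le\sum_ic_iu_i\Delta_q(x_i)\le\eta\sum_ic_i.\qquad ∎$$

*Proof of Theorem 2.1.* Set $\kappa=h_d/h_t$ and

$$\Lambda=h_t\log\big(\beta^2(1+m)\big),\qquad T=\Big\lceil\frac{4m}{\theta}\Big(\frac{3\Lambda}{\theta}+2t\Big)\Big\rceil. \tag{7}$$

Any larger $T$ works as well. Let $\bar q$ be the final weights and let $\Psi=\log\det G_t(\bar q)$. Let $H$ be the sum of the step sizes $\eta$, and let $\mathrm{err}$ be the error of the returned pair.

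*The potential $\Psi$ is large.* In each iteration, an index attaining the minimum in step (c) has its weight multiplied by at least $1+\theta/2$. Weights never decrease, so some $\bar q_i$ is at least $(1+\theta/2)^{T/m}$. Therefore

$$\Psi\ge\log\big(1+\bar q_i\|x_i\|^{2t}\big)\ge\frac{\theta T}{4m}-t\log4\ge\frac{3\Lambda}{\theta}. \tag{8}$$

*Bounding the error by $\Psi$.* Taking $\nu=0$ in (3) shows that $I\preceq Q_q\preceq\beta G_d(q)$. Sum Lemma A.4 over the iterations and apply Lemma A.2:

$$\frac{H\cdot\mathrm{err}}{(1+\theta)(1+2\theta)}\le\log\det Q_{\bar q}\le h_d\log\beta+\kappa\Psi\le\kappa(\Psi+\Lambda). \tag{9}$$

*Bounding $\Psi$ by the optimum.* Item 3 of Lemma A.3 gives $\beta^{-1}G_t(q)\preceq P_q\preceq\beta G_t(q)$. At the start of the algorithm, $G_t(q)\preceq(1+m)I$. Summing Lemma A.5 gives

$$H\,(\mathrm{ERR}+\gamma)\ge(\Psi-h_t\log\beta)-h_t\log\big(\beta(1+m)\big)=\Psi-\Lambda. \tag{10}$$

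By (8), $(\Psi+\Lambda)/(\Psi-\Lambda)\le1+\theta$. Dividing (9) by (10), we conclude that

$$\mathrm{err}\le(1+\theta)^4\kappa\,(\mathrm{ERR}+\gamma)\le(1+\epsilon)\kappa\,(\mathrm{ERR}+\gamma).$$

*Running time.* The orthonormal basis need not be formed. Let $(g_j)$ be the monomial basis of $\mathcal H_d$, and let $Z$ be the inverse of the matrix of $Q_q$ in that basis. Then
$$\Delta_q=\sum_{j,j'}Z_{jj'}g_jg_{j'},\qquad N_q=\sum_{j,j'}Z_{jj'}g_j\nu_{g_{j'}}.$$
Each iteration is thus rational linear algebra in polynomial dimension.

Throughout the run we have $1\le q_i\le2^T$ and
$$\frac{4^{-d}}{\beta(1+m2^T)}\le\Delta_q(x_i)\le1.$$
So every $u_i$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The truncation in step (d) then keeps the weights dyadic and of polynomial bit length. ∎

### A.3 Proof of Theorem 2.2 (weighted approximation)

Let $\mathrm{ERR}$ refer to the instance formed in step 3 of Algorithm 2. If $L$ is defined from an admissible pair by (5), then $\mathrm{cost}(L)=\mathrm{err}(N,\Delta)$.

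The first lemma shows that little is lost by restricting to rows of the form (5). It combines the bound $\mathrm{rank}(W\circ L)\le r\cdot\mathrm{rank}(L)$, used by Woodruff and Yasuda (2024), with a truncation argument of Feldman, Schmidt and Sohler (2013).

**Lemma A.6** (Rational form of a near-optimal solution). $\mathrm{ERR}\le(1+\epsilon)\mathrm{OPT}$.

*Proof.* Let $L^\circ$ have rank at most $k$, and choose $V\in\mathbb R^{n\times k}$ whose column span contains its rows. Let $\Pi_i$ be the orthogonal projection onto the column span of $D(x_i)V$. Since $D(x)$ is linear in $x$, all these spans lie in one subspace $S$ of dimension at most $rk$. Let $\Pi_S$ be the projection onto $S$.

The rows of $W\circ L^\circ$ lie in $S$. The Eckart–Young theorem therefore gives $\sum_{j>rk}\sigma_j(B)^2\le\mathrm{cost}(L^\circ)$. By the choice of $\mu$,

$$\sigma_{\mu+1}(B)^2\le\frac{\epsilon}{2rk}\,\mathrm{cost}(L^\circ).$$

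Using the Pythagorean theorem,

$$\begin{aligned}\sum_i\|b_i-\Pi_iYf_i\|^2&=\sum_i\|b_i-\Pi_ib_i\|^2+\sum_i\|\Pi_i(b_i-Yf_i)\|^2\\&\le\mathrm{cost}(L^\circ)+\|(B-FY^\top)\Pi_S\|_F^2\\&\le\mathrm{cost}(L^\circ)+2rk\,\sigma_{\mu+1}(B)^2\\&\le(1+\epsilon)\,\mathrm{cost}(L^\circ).\end{aligned}$$

For $\lambda>0$ define

$$\Gamma(x)=V^\top D(x)^\top D(x)V+\lambda\|x\|^2I_k,$$
$$\Delta(x)=\det\Gamma(x),\qquad N(x)=V\,\mathrm{adj}(\Gamma(x))\,V^\top D(x)^\top Y.$$

Then $\Delta\in\mathcal H_{2k}$ is positive away from the origin, and the entries of $N$ lie in $\mathcal H_{2k-1}$. With $X_i=D(x_i)V$, the $i$-th fitted value is

$$X_i\big(X_i^\top X_i+\lambda\|x_i\|^2I_k\big)^{-1}X_i^\top Yf_i.$$

As $\lambda\to0$ it tends to $\Pi_iYf_i$, whether or not $X_i$ has full rank. Hence $\mathrm{ERR}\le(1+\epsilon)\mathrm{cost}(L^\circ)$. Take the infimum over $L^\circ$. ∎

**Lemma A.7** (Exact fit or lower bound). *Step 4 takes polynomial time. If it ends with $I=\emptyset$, then $\mathrm{cost}(L)=0$ and $\mathrm{rank}(L)\le\mu h_{s+s'}$. Otherwise a rational number $\gamma_0$ with $0<\gamma_0\le\mathrm{ERR}$ can be computed in polynomial time.*

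*Proof.* For nonempty $I$, consider the linear maps

$$R_I(N,\Delta)=\big(\Delta(x_i)b_i-E_iN(x_i)\big)_{i\in I},\qquad C_I(N,\Delta)=\big(\Delta(x_i)\big)_{i\in I}.$$

Each pass of step 4 looks for a vector in $\ker R_I\setminus\ker C_I$, which Gaussian elimination can do. Each pass removes at least one row, so there are at most $m$ passes.

Suppose the loop stops with $I\ne\emptyset$. Then $\ker R_I\subseteq\ker C_I$, so $C_I=KR_I$ for the nonzero rational matrix $K=C_IR_I^+$. Every admissible pair satisfies

$$\max_{i\in I}\Delta(x_i)^2\le\|K\|_F^2\,\|R_I(N,\Delta)\|^2\le\|K\|_F^2\cdot\max_{i\in I}\Delta(x_i)^2\cdot\mathrm{err}(N,\Delta).$$

So we may take $\gamma_0=\|K\|_F^{-2}$.

Suppose instead that the loop passes through the sets $[m]=I_0\supsetneq I_1\supsetneq\dots\supsetneq\emptyset$. Every row is then fitted exactly. Let $\Delta_j$ be the denominator used on $S_j=I_j\setminus I_{j+1}$. It vanishes at the points indexed by $I_{j+1}$ and at none of those indexed by $S_j$.

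For a set $I$, let $h_a(I)$ be the dimension of $\{(g(x_i))_{i\in I}:g\in\mathcal H_a\}$. By (5), every column of the submatrix of $L$ with rows $S_j$ lies in the span of the vectors

$$\big(g(x_i)F_{il}/\Delta_j(x_i)\big)_{i\in S_j},\qquad g\in\mathcal H_{s'},\ l\in[\mu].$$

This submatrix therefore has rank at most $\mu h_{s'}(S_j)$.

In degree $s+s'$, restriction of value vectors from $I_j$ to $I_{j+1}$ is surjective. Its kernel contains the value vectors of $\Delta_jg$ for $g\in\mathcal H_{s'}$, and these form a space of dimension $h_{s'}(S_j)$. Hence

$$h_{s'}(S_j)\le h_{s+s'}(I_j)-h_{s+s'}(I_{j+1}).$$

Summing over $j$ gives $\mathrm{rank}(L)\le\mu h_{s+s'}$. ∎

*Proof of Theorem 2.2.* If the algorithm returns in step 1, both bounds are immediate. If it returns in step 5, they follow from Lemma A.7, since $s+s'=4k-1$.

Otherwise, Theorem 2.1, the bound $\gamma\le\epsilon\,\mathrm{ERR}$ and Lemma A.6 give

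$$\mathrm{cost}(L)\le(1+\epsilon)\frac{h_{2k+t}}{h_t}(\mathrm{ERR}+\gamma)\le(1+\epsilon)^3\frac{h_{2k+t}}{h_t}\,\mathrm{OPT}.$$

The returned numerator has degree $4k+2t-1$. By (5), the columns of $L$ lie in the span of the vectors $(g(x_i)F_{il}/\Delta(x_i))_{i\in[m]}$ with $g\in\mathcal H_{4k+2t-1}$ and $l\in[\mu]$. This proves the rank bound.

For the running time, note that beyond step 1 we have $\mu h_{4k+2t-1}<\min\{m,n\}$. Thus $k$, $r$, $1/\epsilon$, $t$ and $h_{4k+2t}\le rh_{4k+2t-1}$ are all polynomially bounded. In step 2, if $\mathrm{rank}(B)\le\mu$ we use an exact factorization. Otherwise $\sigma_{\mu+1}(B)\ge2^{-\mathrm{poly}}$ because $B$ is rational, and a truncated singular value decomposition computed to polynomially many bits suffices. Lemma A.7 and Theorem 2.1 cover the remaining steps.

For the last statement, run the algorithm with $\epsilon'=\epsilon/8$ and $t=\lceil2k(r-1)/\epsilon'\rceil$. By (4), the approximation ratio is at most $\exp(4\epsilon')\le1+\epsilon$. For $r\ge2$,

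$$h_{4k+2t-1}=\binom{4k+2t+r-2}{r-1}\le\Big(\frac{3(4k+2t+r-2)}{r-1}\Big)^{r-1}=O(k/\epsilon)^{r-1},$$

and for $r=1$ this dimension is $1$. Since $\mu=O(rk/\epsilon)$ and $r\le2^r$, the rank is at most $(Ck/\epsilon)^r$. ∎

### A.4 Proof of Corollary 3.1 (multi-task regression)

Run Algorithm 2 with $M(x)$ in place of $D(x)$, with $B$ the matrix whose rows are the $b_i$, and with

$$\mu=\omega k+\lceil2\omega k/\epsilon\rceil,\qquad s=2ek,\qquad s'=2ek-e.$$

In step 1, test whether $\mu h_{s+s'+2t}\ge\min\{m,n\}$. If so, solve each task separately by least squares.

The proof of Lemma A.6 needs two changes. The subspace $S$ spanned by the columns of all the matrices $M(x_i)V$ now has dimension at most $\omega k$. The regularizer in $\Gamma$ becomes $\lambda\|x\|^{2e}I_k$, so that $\Delta$ and $N$ are homogeneous of degrees $s$ and $s'$.

Lemma A.7 was proved for arbitrary $s$ and $s'$. We therefore obtain rank at most $\mu h_{s+s'+2t}$ and ratio at most $(1+\epsilon)^3h_{s+t}/h_t$. Replacing $\epsilon$ by $\epsilon'=\epsilon/8$ and taking $t=\lceil s(r-1)/\epsilon'\rceil$ gives the stated bounds, by the same estimates as above. ∎

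### A.5 Tightness of the analysis

The only loss in Theorem 2.1 that more iterations and smaller steps cannot remove is the factor $h_d/h_t$ from Lemma A.2. That lemma is sharp. Take points on which no nonzero polynomial of degree $d$ vanishes identically, and let $q=(\lambda,\dots,\lambda)$ with $\lambda\to\infty$. Then
$$\log\det G_a(q)=h_a\log\lambda+O(1)\qquad\text{for all }a\le d.$$
So the exponent $r$ in Theorem 2.2 cannot be reduced by sharpening this comparison alone. This is a limit of the present analysis, and it does not give a lower bound for problem (1).
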